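# The Feedback Capacity of Layered Packet Erasure Broadcast Channels Can Depend on the Packet Size and on the Coupling of the Layers

Claude

*Autonomous unpublished manuscript*

**Abstract.** Li, Tuninetti, Devroye and Seferoglu bounded the capacity region of the Layered Packet Erasure Broadcast Channel (LPE-BC) with Channel Output Feedback (COF). Measured in packets per slot, their bounds ignore the packet alphabet and use only the erasure statistics of each layer separately. We show that no capacity formula valid for all LPE-BCs with COF can have either property.

First, we construct channels with four users, three layers and a parameter $\rho\ge3$. If the alphabet size $d$ is a perfect square, the sum capacity meets the outer bound of Li et al. If $d$ is not a perfect square and $\rho\ge(4d)^{28}$, the sum capacity is strictly smaller. Thus there is a channel on which two-bit packets attain the bound while one-bit and three-bit packets do not.

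Second, we find the exact sum capacity, for every alphabet, of a family of three-user, two-layer channels with identical per-layer statistics. It decreases strictly along the family, from the outer bound $29/30$ to $2056/2127$. The converses cover nonlinear codes, and both results also hold for stable throughput.

## I. Introduction

Erasure broadcast channels model a downlink on which packets are either delivered intact or lost. Feedback tells the transmitter who has overheard what, so that one later transmission can serve several users.

The LPE-BC of Tse and Yates [2] adds the ordering of signal levels seen in a fading channel. Several packets, or layers, are sent in each slot, and each user receives a random initial segment of them. Li, Tuninetti, Devroye and Seferoglu [1] gave an outer bound for this channel with COF and any number of users, and an inner bound for two users. They left the extension to more users open. We identify two obstacles that any exact extension must overcome.

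### A. Past Work

**Capacity results.** The capacity region without feedback was found in [2]. With COF and one layer, Wang [3] and Gatzianas, Georgiadis and Tassiulas [4] found it for three users and for symmetric channels, over sufficiently large fields. Wang and Han [5] solved the case of two users and independent parallel subchannels. Geng et al. [6] gave an outer bound for such subchannels and any number of users. These formulas, like those of [1], involve only the erasure law of each input separately. None depends on the alphabet once rates are measured in packets. For noiseless networks, coding capacity is known to be independent of the alphabet [7].

**Stability results.** The capacity and stability regions coincide for two users and one layer [8]. Sufficient conditions for two layers appear in [1], and an equivalence for memoryless networks appears in [9].

### B. Contributions

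1. **Capacity can depend on the arithmetic of the alphabet size.** For the four-user channels of Theorem 4, with $\rho\ge(4d)^{28}$, the sum-rate bound of [1] is attained if and only if $d$ is a perfect square. Capacity in packets per slot is therefore not even monotone in the packet length.

2. **Per-layer statistics do not determine capacity.** Theorem 5 gives the exact sum capacities of three-user, two-layer channels that differ only in how the layers are coupled. One of them meets the bound of [1]. For the others, that sum-rate bound is loose, yet no bound based on per-layer statistics can improve it.

Several tools have earlier sources. Our protocol follows the token and packet-evolution bookkeeping of [3], [4]. It uses the mixing of packets before they are overheard, as in [5], and a three-to-two combination from [10]. The auxiliary receiver is in the spirit of Gohari and Nair [11]. Revealing a sparse random sample to remove correlations is an idea of Montanari [12]. Our integrality argument is related to the observation of Zhang and Yeung [13] that three pairwise independent variables, each determined by the other two, are uniform on sets of equal size.

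### C. Paper Organization

Section II gives the model. Section III develops outer and inner bounds, and Section IV treats stability. Section V states the two main theorems, Section VI evaluates them, and Section VII concludes. The main theorems are proved in the Appendices.

## II. System Model and Definitions

### A. Notation

There are $K$ users and $Q$ layers. Packets belong to an alphabet $\mathcal X$ of size $d\ge2$, and entropies are in base $d$. We write $[x]^+=\max(x,0)$ and $R_S=\sum_{k\in S}R_k$, and abbreviate sets such as $\{1,2\}$ to $12$.

### B. LPE-BC Model

The input in slot $t$ is $X_t=(X_{1,t},\dots,X_{Q,t})\in\mathcal X^Q$. The states $N_t=(N_{1,t},\dots,N_{K,t})$ are i.i.d. over time, and user $k$ receives $Y_{k,t}$, the first $N_{k,t}$ layers. The *per-layer statistics* are
$$p_q(S)=\Pr\Big[\max_{k\in S}N_k\ge q\Big].$$
Knowing them is equivalent to knowing, for each $q$, the law of the set of users that receive layer $q$. We assume $p_1(k)>0$ for every $k$.

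### C. Capacity Region

The messages $W_k$ are independent and uniform, with $H(W_k)=nR_k$. The input $X_t$ is a function of the messages and $N^{t-1}$. User $k$ decodes from $(Y_k^n,N^n)$. The capacity region $\mathcal C$ is the closure of the set of rates achievable with vanishing error probability, and $C_{\rm sum}$ is its largest sum rate.

Theorem 1 of [1] states that, for all weights $\omega_k\ge0$ and every ordering $k_1,\dots,k_K$ of the users, each point of $\mathcal C$ satisfies
$$\sum_k\omega_kR_k\le\sum_q\max_j\ \omega_{k_j}\,p_q(\{k_1,\dots,k_j\}).\tag{1}$$
Let $C_{\rm out}$ be the largest sum rate permitted by (1).

### D. Stability Region

Packets with independent uniform contents arrive in i.i.d. numbers per slot, independently of the channel, with mean vector $\lambda$. The transmitter may randomize, and users must never output a wrong packet. The system is stable if the vector of numbers of undecoded packets converges in distribution to a finite limit. The stability region $\mathcal S$ is the closure of the set of stabilizable $\lambda$.

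## III. Capacity Region

### A. Outer Bound

Consider a sequence of codes with vanishing error probability, and put $Z_S=(W_S,Y_S)$. If $A$ is a list of messages and output sequences, let $A^t$ contain those messages and the outputs through slot $t$. Define
$$\bar H(A)=\tfrac1nH(A^n\mid N^n),\qquad h_q(A)=\tfrac1n\sum_tH(X_{q,t}\mid X_{1,t},\dots,X_{q-1,t},A^{t-1},N^{t-1}).$$
Then $h_q(A)\in[0,1]$, and enlarging $A$ cannot increase it. An *auxiliary receiver* $v$ has no message and receives the first $N_v$ layers, where $N_v$ is a function of the current state.

**Lemma 1.** For any set $S$ of users and any set $S'$ of actual or auxiliary receivers,
$$\bar H(W_S,Y_{S'})=R_S+\sum_qp_q(S')\,h_q(W_S,Y_{S'}).\tag{2}$$
If $S,S'$ are disjoint sets of users, then
$$R_{S'}\le\sum_qp_q(S\cup S')\big[h_q(Z_S,Y_{S'})-h_q(Z_{S\cup S'})\big]+o(1).\tag{3}$$

*Proof.* For (2), apply the chain rule over slots and then over layers. The states $N_t,\dots,N_n$ are independent of the messages and of $N^{t-1}$, and layer $q$ is present with probability $p_q(S')$. For (3), substitute (2) into Fano's inequality $\bar H(Z_{S\cup S'})\le\bar H(Z_S,Y_{S'})+o(1)$. ∎

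**Theorem 1 (Outer bound).** Let $K=3$ and let $v$ be an auxiliary receiver with $N_v\le\max_kN_k$. For every point of $\mathcal C$ there are $x_{1q},x_{2q},y_q,f_q\in[0,1]$ such that, for $\{i,j\}=\{1,2\}$,
$$R_i\le\sum_qp_q(i)(1-x_{iq}),\qquad R_j\le\sum_qp_q(12)(x_{iq}-y_q),\qquad R_3\le\sum_qp_q(123)y_q,$$
$$R_3\le\sum_qp_q(3)(1-f_q),\qquad R_1+R_2\le\sum_qp_q(123)f_q,$$
$$R_3\le\mathbb E[N_3-N_v]^++\sum_q\big[p_q(1v)x_{1q}+p_q(2v)x_{2q}-p_q(12v)y_q-p_q(3v)f_q\big].\tag{4}$$

*Proof.* Take subsequential limits of $x_{iq}=h_q(Z_i)$, $y_q=h_q(Z_{12},Y_3)$ and $f_q=h_q(Z_3,Y_{12})$. All inequalities except (4) follow from (3) and monotonicity.

Submodularity of entropy and Fano's inequality give
$$\bar H(Z_1,Y_v)+\bar H(Z_2,Y_v)-\bar H(Z_{12},Y_v)\ge\bar H(Y_v)\ge\bar H(Z_3,Y_v)-\mathbb E[N_3-N_v]^+-o(1).$$
Expand both ends by (2). We have $h_q(Z_i,Y_v)\le x_{iq}$. Since $Y_{123}$ and the states determine $Y_v$, we also have $h_q(Z_{12},Y_v)\ge y_q$ and $h_q(Z_3,Y_v)\ge f_q$. This proves (4). ∎

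Unlike (1), inequality (4) is sensitive to the coupling of the layers.

### B. Inner Bound

Identify $\mathcal X$ with $\mathbb Z_b^\ell$, where $d=b^\ell$. A *token* is a $\mathbb Z_b$-valued function of the messages with a label. The label marks the token, for each user, as wanted ($\mathtt w$), known ($\mathtt k$), or neither. The symbols of message $k$ start as tokens with label $F_k$: wanted by $k$ and otherwise unmarked.

An *operation* consumes tokens with prescribed labels and may place functions of them in the channel input. It returns tokens whose labels depend only on the state. It is *valid* if the following hold for every user.

- From its output in that slot and the consumed tokens it knows, the user can compute the returned tokens marked as known to it.
- Given also the returned tokens it wants, the user can compute the consumed tokens it wanted.

Tokens that nobody wants are discarded.

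**Theorem 2 (Inner bound).** In each slot, draw a collection of valid operations that use disjoint parts of the input, i.i.d. from a finite list of such collections. Suppose the expected net consumption per slot is $\ell R_k\ge0$ for each label $F_k$ and zero for every other label. Then $(R_1,\dots,R_K)\in\mathcal C$.

*Proof.* Start with $\lceil n\ell R_k\rceil$ tokens $F_k$, and run $n$ slots using common randomness. Replace any unavailable token by the constant zero, which may carry any label. By validity, each user can at all times recover its message from its outputs and the values of the remaining tokens it wants.

The number of tokens with a given label obeys $B_t=[B_{t-1}-D_t]^++A_t$, where the pairs $(D_t,A_t)$ are bounded and i.i.d. Hence
$$B_n=\max\Big\{B_0+\sum_{t\le n}(A_t-D_t),\ \max_{s\le n}\Big(A_s+\sum_{s<t\le n}(A_t-D_t)\Big)\Big\}.$$
This is $o(n)$ almost surely by the strong law of large numbers. Repeating the remaining tokens on layer 1 until all users have them takes $o(n)$ further slots with probability tending to one. Finally, fix a good value of the common randomness. ∎

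*Description of the operations.* Call users $1,\dots,m$ *weak* and user $K=m+1$ *strong*. Table I lists the labels we need.

**Table I. Token labels ($i$ is a weak user).**

| Label | Wanted by | Known to |
|---|---|---|
| $P_i$ | $i$ | the strong user |
| $C_i$ | the strong user | $i$ |
| $P$ | all weak users | the strong user |
| $C$ | the strong user | all weak users |
| $T$ | all users | nobody |
| $G_i$ (for $m=2$) | $i$ and the strong user | the other weak user |

A *plain transmission* sends one token and marks it as known, and no longer wanted, at each user that receives it. We may also add a $P_i$ token to a $C_i$ token and send the sum plainly, as a token wanted by $i$ and the strong user. If nobody receives a transmission, its inputs are returned unchanged.

Three operations use no channel input.

- $P,C\to T$ adds the two tokens.
- $C\to C_i$ erases marks.
- $G_1,G_2,P\to2T$ replaces the values $x,y,z$ by $x+z$ and $y+z$.

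The *joint operation* $J$ exploits the nesting of the layers. It consumes $a_i$ with label $P_i$ and $c_i$ with label $C_i$, for $i=1,\dots,m$. With $u_i=a_i+c_i$, it sends $u_1+\dots+u_m$ on one layer and $(u_1,\dots,u_{m-1})$ on the next. Table II covers all outcomes that occur in our channels.

**Table II. Outcomes of $J$.**

| Reception | Returned tokens |
|---|---|
| Nobody gets the sum | all inputs |
| Weak user $i$ alone, sum only | $c_i$ as $C_i$; each $u_j$, $j\ne i$, as $T$ |
| All weak users get both parts; the strong user gets neither | $u_1,\dots,u_m$ as $C$ |
| Strong user alone, sum only | all inputs except one $c_i$ |
| Strong user alone, both parts | each $a_i$ as $P_i$ |
| All users, sum only | $u_1,\dots,u_{m-1}$ as $T$ |
| All weak users get the sum only; the strong user gets both parts | $u_1,\dots,u_{m-1}$ as $P$ |

These operations are valid by subtraction. For $J$, the sum and any $m-1$ of the $u_i$ determine the last one. From $u_i$, weak user $i$ obtains $a_i$ and the strong user obtains $c_i$. In the fourth row the strong user learns $\sum_ic_i$, so one $c_i$ may be dropped.

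Every free index $i$ is chosen uniformly. On channels symmetric in the weak users, it then suffices to balance the totals over weak users $i$, which we denote by $F_*,P_*,C_*,G_*$.

## IV. Stability Region

The following version of the equivalence in [9] transfers our results to queues.

**Theorem 3.** Under the assumptions of Section II, $\mathcal S=\mathcal C$.

*Proof.* Let $\lambda$ be stabilizable, and simulate the arrivals with common randomness. Fill the first $\lfloor n\lambda_k\rfloor$ packets of user $k$ with a uniformly dithered codeword from a code of minimum distance greater than $\varepsilon n$. With probability tending to one, at most $\varepsilon n$ of these packets are missing at time $n$, so decoding succeeds. By the Gilbert–Varshamov bound, the rate can approach $\lambda_k$ as $\varepsilon\to0$. Fixing the randomness gives $\lambda\in\mathcal C$.

Conversely, let $R$ be achievable with $R_k>\lambda_k$ for all $k$. Take a length-$n$ code with error probability at most $\varepsilon$. In each frame, use it to send the oldest $\lfloor nR_k\rfloor$ packets of each queue, padding with random packets. Then deliver $O(\log n)$ control packets to everyone by repetition. They give the numbers of real packets, a fair bit that inserts an idle slot, and whether all decoders succeeded, which the transmitter knows from COF. After a failure, deliver the whole batch by repetition.

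The frame lengths are i.i.d., aperiodic and independent of the arrivals, with mean $n(1+O(\varepsilon))+O(\log n)$. For small $\varepsilon$ and large $n$, each queue at frame boundaries obeys a Lindley recursion with negative drift. The frame process couples with its stationary version, and the queues then couple with their stationary solutions by Loynes' theorem [14]. Thus the system is stable. ∎

## V. Optimality Conditions

### A. Dependence on the Packet Size

For $\rho\ge3$, put
$$L=\frac{3\rho(\rho^2+\rho+1)}{2\rho+3},\qquad\alpha=L-3\rho-2>0,\qquad M=(1+\rho)(\alpha+1+\rho).$$
Table III defines a channel with $K=4$ and $Q=3$.

**Table III. Joint PMF of $(N_1,N_2,N_3,N_4)$, multiplied by $M$.**

| State | Weight |
|---|---|
| $(1,0,0,0)$, $(0,1,0,0)$, $(0,0,1,0)$ | $\alpha/3$ each |
| $(2,0,0,0)$, $(0,2,0,0)$, $(0,0,2,0)$ | $1/3$ each |
| $(3,3,3,0)$ | $\rho$ |
| $(0,0,0,1)$ | $\rho\alpha$ |
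| $(0,0,0,2)$ | $\rho$ |
| $(0,0,0,3)$ | $\rho^2$ |

**Theorem 4 (Packet size).** For the channel in Table III,
$$C_{\rm out}=\frac{3\rho(1+\rho)(1+\rho^2)}{(2\rho+3)M}.$$

(a) If $d$ is a perfect square, then $C_{\rm sum}=C_{\rm out}$.

(b) If $d$ is not a perfect square and $\rho\ge(4d)^{28}$, then $C_{\rm sum}<C_{\rm out}$.

Appendix A contains the proof.

*Intuition.* To meet the bound, the weak users must each predict nearly half of the bottom packet from their messages, past outputs and the upper layers. The strong user needs new information in almost every slot, which forces the three predictions to be nearly pairwise independent. They must then behave like the row, column and symbol of a Latin square. Long blocks do not help, because packets in different slots are erased independently.

### B. Dependence on the Coupling of the Layers

For $\tau\in[0,3]$, Table IV defines a channel with $K=3$ and $Q=2$.

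**Table IV. Joint PMF of $(N_1,N_2,N_3)$, multiplied by 48.**

| $(1,0,0)$ | $(0,1,0)$ | $(2,2,0)$ | $(1,1,1)$ | $(1,1,2)$ | $(0,0,1)$ | $(0,0,2)$ |
|---|---|---|---|---|---|---|
| $2$ | $2$ | $1$ | $4-\tau$ | $\tau$ | $36+\tau$ | $3-\tau$ |

Layer 1 reaches exactly the sets $\{1\},\{2\},\{1,2\},\{1,2,3\},\{3\}$ with weights $2,2,1,4,39$. Layer 2 reaches $\{1,2\},\{3\},\emptyset$ with weights $1,3,44$. The per-layer statistics therefore do not depend on $\tau$.

**Theorem 5 (Coupling).** For the channel in Table IV and every $d\ge2$,
$$C_{\rm out}=\frac{29}{30},\qquad C_{\rm sum}=\frac{29}{30}-\frac{\tau}{30(1875+84\tau)}.$$

Appendix B contains the proof.

*Intuition.* In state $(1,1,1)$, operation $J$ leaves a token useful to all three users. In state $(1,1,2)$, it leaves one that the strong user already knows. Making the latter useful to everyone consumes a $C$ token, and (4) expresses the scarcity of such common information.

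**Corollary 1.** The channel with $\tau=0$ has a strictly larger feedback sum capacity than two independent parallel subchannels with the same per-layer statistics.

*Proof.* Run two copies of any code for independent subchannels on the channel with $\tau=3$. In odd slots, give layer 1 to the first copy and layer 2 to the second. In even slots, exchange them. In each pair of slots, each copy sees one use of independent subchannels. Their sum capacity is therefore at most $C_{\rm sum}$ at $\tau=3$. ∎

## VI. Numerical Evaluations

### A. Example 1 (four users)

For $\rho=3$ we have $\alpha=2$ and $M=24$. Every square alphabet has sum capacity $5/3$, attained at $(1/18,1/18,1/18,3/2)$. For $\rho=2^{140}$, the only size in $\{2,\dots,8\}$ that attains the bound is $d=4$. On that channel, two-bit packets carry strictly more information per transmitted bit than one-bit or three-bit packets.

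### B. Example 2 (three users)

At $\tau=0$, the rates $(1/60,1/60,14/15)$ attain the sum $29/30$. At $\tau=3$, the sum capacity is $2056/2127$, which is smaller by $1/21270$. By Theorem 3, some arrival rates can be stabilized on the first channel but not on the second. In bits, the difference is $(\log_2d)/21270$. Thus no formula based on per-layer statistics and $d$ is accurate to a constant number of bits for all packet sizes.

## VII. Conclusions

An exact capacity formula for the LPE-BC with COF must involve the coupling of the layers once there are three users, and the alphabet size once there are four. These are limits on the form of a solution rather than large rate losses. The gap in Theorem 5 is small. Theorem 4(b) does not quantify its gap, and its unoptimized threshold on $\rho$ grows with $d$. We leave open whether the alphabet matters with three users or one layer, and whether a single channel separates all squares from all nonsquares.

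## Appendix A: Proof of Theorem 4

### A. Aim

We evaluate (1), attain it using half-packets, and show that for large $\rho$ it can be attained only if $\sqrt d$ is an integer. Rates and the $p_q$ are multiplied by $M$ throughout. Write $r=R_1+R_2+R_3$. For distinct weak users $i,j$,
$$p_q(i)=\rho+\sigma_q,\qquad p_q(ij)=\rho+2\sigma_q,\qquad s_q:=p_q(123)=\rho+3\sigma_q,$$
where $(\sigma_1,\sigma_2,\sigma_3)=((\alpha+1)/3,\,1/3,\,0)$. Also $p_q(4)=\rho s_q$, $p_q(1234)=(1+\rho)s_q$ and $\sum_qs_q=L$.

Using (1) with user 4 last, and then with user 4 first, gives
$$(1+\rho)r+R_4\le(1+\rho)L,\qquad\rho r+(1+\rho)R_4\le\rho(1+\rho)L.\tag{5}$$
Add $\rho$ times the second inequality to the first to obtain
$$r+R_4\le(1+\rho^2)r^*,\qquad r^*=\frac{3\rho(1+\rho)}{2\rho+3}.$$
Equality requires both bounds in (5) to be tight, that is, $r=r^*$ and $R_4=\rho^2r^*$.

### B. Square Alphabets

Use Theorem 2 with $\ell=2$ and $m=3$. Set
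$$\phi=\frac3{2\rho+3},\qquad\theta=\frac{2\rho^2}{(2\rho+3)(1+\rho)},$$
so that $\theta+\theta/\rho+\phi=1$. With probability $\theta$, perform $J$ on one half of layer 2 and all of layer 3. With probability $\theta/\rho$, send two $T$ tokens on layer 3. With probability $\phi$, send two tokens $F_i$ of weak users there. All remaining halves carry $F_4$ tokens.

In Table V, the net change of a transmission is summed over states with their weights, and its frequency is its mean number of uses per slot. For an operation without transmission, we list the change per use and the mean number of uses per $M$ slots.

**Table V. Token balance for four users.**

| Operation | Frequency | Net change |
|---|---|---|
| $F_4$ on layer 1 | $2$ | $-(1+\rho)s_1F_4+(\alpha+1)C_*+\rho C$ |
| $F_4$ on layer 2 | $2-\theta$ | $-(1+\rho)s_2F_4+C_*+\rho C$ |
| $F_i$ on layer 3 | $2\phi$ | $-\rho(1+\rho)F_*+\rho^2P_*$ |
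| $T$ on layer 3 | $2\theta/\rho$ | $-\rho(1+\rho)T+\rho^2P+\rho C$ |
| $J$ | $\theta$ | $-3(1+\rho)P_*-(3\rho^2+4\rho+2)C_*+3\rho C+2T$ |
| $P,C\to T$ | $2\theta\rho$ | $-P-C+T$ |
| $C\to C_i$ | $4\rho+2\theta$ | $-C+C_*$ |

Weight the rows by their frequencies and add. The coefficients of $P,C,T$ cancel directly. That of $P_*$ is $2\phi\rho^2-3\theta(1+\rho)=0$. That of $C_*$ is
$$2(L-\rho)-\theta(1+\rho)(1+3\rho)=0,$$
because $L-\rho=\rho^2(1+3\rho)/(2\rho+3)$. The rates achieved are
$$r=\phi\rho(1+\rho)=r^*,\qquad R_4=(1+\rho)\big[L-\rho-\tfrac12\theta(1+\rho)\big]=\rho^2r^*.$$
This proves (a). Since (1) does not depend on $d$, it also proves the formula for $C_{\rm out}$.

### C. Consequences of Meeting the Bound

Fix any $d$ and suppose $C_{\rm sum}=C_{\rm out}$. Then there are codes with vanishing error probability for which $r\to r^*$ and $R_4\to\rho^2r^*$. Below, $n\to\infty$ with $d$ and $\rho$ fixed.

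For any ordering $i,j,k$ of the weak users, (3) gives, up to $o(1)$,
$$R_i\le\sum_q(\rho+\sigma_q)[1-h_q(Z_i)],\qquad R_j\le\sum_q(\rho+2\sigma_q)[h_q(Z_i)-h_q(Z_{ij})],$$
$$R_k\le\sum_qs_q[h_q(Z_{ij})-h_q(Z_{123})],\qquad\frac{R_4}{1+\rho}\le\sum_qs_qh_q(Z_{123}).$$
The left sides add to $L+o(1)$. The right sides add to at most $L-\sum_q\sigma_q[1-h_q(Z_{ij})]$. Since $\sigma_1,\sigma_2>0$,
$$h_q(Z_{ij})\to1\quad\text{and}\quad h_q(Z_i)\to1,\qquad q=1,2.\tag{6}$$
Summing the first of the four inequalities over $i$ now gives
$$\sum_{i=1}^3[1-h_3(Z_i)]\ge\frac{r^*}\rho-o(1)=\frac32-\frac3{4\rho+6}-o(1).\tag{7}$$

Let $\eta=\rho^2/M$ be the probability of state $(0,0,0,3)$. Expand $\bar H(Z_i)+\bar H(Z_j)-\bar H(Z_{ij})$ by (2). By (6), layers 1 and 2 each contribute $\rho/M+o(1)$, and layer 3 contributes at most $2\rho/M$. Hence
$$I(Z_i^n;Z_j^n\mid N^n)\le(4\eta/\rho+o(1))\,n.\tag{8}$$

Two more instances of (3) give, up to $o(1)$,
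$$\frac{R_4}\rho\le\sum_qs_q[h_q(Y_4)-h_q(Z_4)],\qquad\frac r{1+\rho}\le\sum_qs_qh_q(Z_4).$$
The left sides again add to $L+o(1)$, so $h_q(Y_4)\to1$ for every $q$. Let $v$ receive all three layers in state $(0,0,0,3)$ and nothing otherwise. Then $h_q(Y_v)\ge h_q(Y_4)$, and (2) yields
$$H(Y_v^n\mid N^n)=(3\eta-o(1))\,n.\tag{9}$$

### D. The Predictions Are Nearly Uncorrelated

Let $\Pi_{i,t}$ be the conditional law of $X_t\in\mathcal X^3$ given $(Z_i^{t-1},N^{t-1})$. Put $\delta=d^4\rho^{-1/4}$.

**Lemma 2.** For distinct weak users $i,j$,
$$\frac{d^3}n\sum_t\mathbb E\sum_{x\in\mathcal X^3}\Pi_{i,t}(x)\Pi_{j,t}(x)\le1+\delta+o(1).$$

*Proof.* Given the messages and states, draw all $A_t\sim\Pi_{i,t}$ and $B_t\sim\Pi_{j,t}$ independently. Let the $D_t$ be i.i.d. Bernoulli variables with mean $\kappa=\eta/\sqrt\rho$, independent of everything else. Set $V_t=A_t$ if $D_t=1$, and leave $V_t$ blank otherwise. Write $\Gamma=(N^n,D^n)$.

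Given $\Gamma$, the sequence $V^n$ is generated from $Z_i^n$, and $B_t$ from $Z_j^n$, using independent randomness. Data processing and the chain rule give
$$I(Z_i^n;Z_j^n\mid N^n)\ge\sum_tI(V_t;Z_j^n\mid V^{t-1},\Gamma)\ge\kappa\sum_tI(A_t;B_t\mid V^{t-1},\Gamma).\tag{10}$$

Given $(Z_i^{t-1},N^{t-1})$, each of $A_t$ and $X_t$ has law $\Pi_{i,t}$ and is independent of $(V^{t-1},\Gamma)$. Thus $(A_t,V^{t-1},\Gamma)$ and $(X_t,V^{t-1},\Gamma)$ have the same law. Moreover, $N_t$ is independent of the collection formed by $X_t$, $V^{t-1}$ and the rest of $\Gamma$. Therefore
$$\eta\sum_tH(A_t\mid V^{t-1},\Gamma)=\sum_tH(Y_{v,t}\mid V^{t-1},\Gamma)\ge H(Y_v^n\mid V^n,\Gamma)\ge(3\eta-3\kappa-o(1))n,\tag{11}$$
where the last step uses (9) and $H(V^n\mid\Gamma)\le3\kappa n$.

Combining (8), (10) and (11),
$$\frac1n\sum_tH(A_t\mid B_t)\ge3-\frac{3\kappa}\eta-\frac{4\eta}{\rho\kappa}-o(1)=3-\frac7{\sqrt\rho}-o(1).$$
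Let $(A,B)$ be the pair at a uniformly random time. Its divergence from the product of the uniform law and the law of $B$ is $(3-H(A\mid B))\ln d$ nats. Pinsker's inequality and $3.5\ln d\le d^2$ give
$$\Pr[A=B]\le d^{-3}+d\rho^{-1/4}+o(1).$$
Multiplying by $d^3$ proves the lemma. ∎

### E. The Alphabet Size Is a Square

From now on $t$ is uniformly random and is omitted from the notation. Write $X=(U,X_3)$, where $U$ consists of the first two layers. Let $\mu_i(\cdot\mid u)$ be the conditional law of the third coordinate under $\Pi_i$, chosen arbitrarily where undefined. Put
$$m_i=\mu_i(X_3\mid U),\qquad\xi_{ij}=d\,m_im_j.$$

By (6) and Pinsker's inequality, the law of $U$ given $(t,Z_{ij}^{t-1},N^{t-1})$ has expected total variation distance $o(1)$ from the uniform law. The same holds for the $U$-marginals of $\Pi_i$ and $\Pi_j$. The conditioning variables determine $\mu_i$ and $\mu_j$, so
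$$\begin{aligned}\mathbb E\xi_{ij}&\le d\,\mathbb E\sum_x\mu_i(x\mid U)\mu_j(x\mid U)\\&=d^{-1}\,\mathbb E\sum_{u,x}\mu_i(x\mid u)\mu_j(x\mid u)+o(1)\\&=d^3\,\mathbb E\sum_{u,x}\Pi_i(u,x)\Pi_j(u,x)+o(1)\ \le\ 1+\delta+o(1).\end{aligned}$$
On the other hand, $\mathbb E\ln m_i=-h_3(Z_i)\ln d$. Thus (7) implies
$$\sum_{i<j}\mathbb E\ln\xi_{ij}\ge-\frac{3\ln d}{2\rho+3}-o(1)\ge-\delta-o(1).$$
With $\psi(\xi)=\xi-1-\ln\xi\ge0$, we obtain
$$\sum_{i<j}\mathbb E\psi(\xi_{ij})\le4\delta+o(1).\tag{12}$$

Call a number $z>0$ *good* if $|\ln(\sqrt d\,z)|\le1/(8d)$. Since $d\,m_1^2=\xi_{12}\xi_{13}/\xi_{23}$, if $m_1$ is not good then $|\ln\xi_{ij}|>1/(12d)$ for some pair. For $0<\varepsilon\le1$, the condition $|\ln\xi|\ge\varepsilon$ implies $\psi(\xi)\ge\varepsilon^2/3$. Markov's inequality and (12) therefore give
$$\Pr[m_1\text{ is not good}]\le1728\,d^2\delta+o(1).\tag{13}$$

Now suppose $d$ is not a square. Every integer $k\ge0$ has $|k^2-d|\ge1$, and hence $|k-\sqrt d|\ge1/(3\sqrt d)$. Consider any probability vector, and let $k$ be its number of good entries. Since $e^{1/(8d)}\le1+1/(7d)$, we have $k\le\sqrt d+1/(7\sqrt d)$, which forces $k\le\sqrt d-1/(3\sqrt d)$. The good entries therefore have total mass at most
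$$\Big(1-\frac1{3d}\Big)\Big(1+\frac1{7d}\Big)\le1-\frac1{6d}.$$

Apply this to $\mu_1(\cdot\mid U)$, which is the conditional law of $X_3$ given $(t,U,Z_1^{t-1},N^{t-1})$. It shows that the probability in (13) is at least $1/(6d)$. Letting $n\to\infty$ gives
$$\rho^{1/4}\le10368\,d^7<(4d)^7.$$
Thus a nonsquare $d$ can meet the bound only if $\rho<(4d)^{28}$. This proves (b). ∎

## Appendix B: Proof of Theorem 5

### A. Aim

We match Theorems 1 and 2. Multiply rates and probabilities by 48, and put $r=R_1+R_2$ and $\Delta=1875+84\tau$. The claimed sum capacity becomes $(87000+3896\tau)/\Delta$.

### B. Converse

Take $N_v=0$ in states $(1,0,0)$, $(0,1,0)$ and $(0,0,1)$, and $N_v=\max_kN_k$ in the other states. Put $x_q=x_{1q}+x_{2q}$. Adding the symmetric pairs of inequalities in Theorem 1 gives Table VI.

**Table VI. The converse.**

| Inequality | Multiplier |
|---|---|
| $r\le16-7x_1-x_2$ | $312+12\tau$ |
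| $r\le9x_1+x_2-18y_1-2y_2$ | $216+12\tau$ |
| $R_3\le48y_1+4y_2$ | $87+4\tau$ |
| $R_3\le46-43f_1-3f_2$ | $1764+80\tau$ |
| $r\le48f_1+4f_2$ | $1347+60\tau$ |
| $R_3\le36+\tau+(10-\tau)x_1+4x_2-(12-\tau)y_1-4y_2-44f_1-4f_2$ | $24$ |

The weighted sum of the rows is
$$\Delta(r+R_3)\le87000+3896\tau-(180+8\tau)y_2-(12252+560\tau)f_1.$$
Since $y_2,f_1\ge0$, the converse follows.

### C. Achievability

Use Theorem 2 with $\ell=1$ and $m=2$. Table VII follows the conventions of Table V, with 48 in place of $M$.

**Table VII. Token balance for three users.**

| Operation | Frequency $\times\,2\Delta$ | Net change |
|---|---|---|
| $F_3$ on layer 1 | $3500+157\tau$ | $-48F_3+4C_*+C$ |
| $P_i+C_i$ on layer 1 | $11\tau$ | $-9P_*-46C_*+2G_*+C$ |
| $F_i$ on layer 2 | $1500+64\tau$ | $-4F_*+3P_*$ |
| $P_i+C_i$ on layer 2 | $93\tau$ | $-P_*-4C_*+C$ |
| $T$ on layer 2 | $2000+11\tau$ | $-4T+3P+C$ |
| $J$ | $250$ | $-18P_*-(56-\tau)C_*+\tau P+2C+(8-\tau)T$ |
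| $P,C\to T$ | $6000+272\tau$ | $-P-C+T$ |
| $G_1,G_2,P\to2T$ | $11\tau$ | $-2G_*-P+2T$ |

On each layer the frequencies, including that of $J$, add to one. We can therefore first decide whether to use $J$, and otherwise choose the transmissions on the two layers independently.

Weighting the rows by the middle column and adding leaves exactly
$$-(6000+256\tau)F_*-(168000+7536\tau)F_3.$$
Dividing by $2\Delta$ shows that $r+R_3=(87000+3896\tau)/\Delta$ is achievable.

### D. The Bound of [1]

With the orderings $(1,2,3)$ and $(3,1,2)$, inequality (1) gives
$$16r+3R_3\le160,\qquad3r+4R_3\le184.$$
Adding 13 times the second inequality to the first gives $r+R_3\le232/5$, so $C_{\rm out}\le29/30$. This value is achieved at $\tau=0$, and $C_{\rm out}$ does not depend on $\tau$. Hence $C_{\rm out}=29/30$. ∎

## References

[1] S. Li, D. Tuninetti, N. Devroye and H. Seferoglu, "Capacity and stability regions for layered packet erasure broadcast channels with feedback," arXiv:2109.03938, 2021.

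[2] D. N. C. Tse and R. D. Yates, "Fading broadcast channels with state information at the receivers," *IEEE Trans. Inf. Theory*, vol. 58, no. 6, 2012.

[3] C.-C. Wang, "On the capacity of 1-to-K broadcast packet erasure channels with channel output feedback," *IEEE Trans. Inf. Theory*, vol. 58, no. 2, 2012.

[4] M. Gatzianas, L. Georgiadis and L. Tassiulas, "Multiuser broadcast erasure channel with feedback—capacity and algorithms," *IEEE Trans. Inf. Theory*, vol. 59, no. 9, 2013.

[5] C.-C. Wang and J. Han, "The capacity region of two-receiver multiple-input broadcast packet erasure channels with channel output feedback," *IEEE Trans. Inf. Theory*, vol. 60, no. 9, 2014.

[6] Q. Geng, H. T. Do, R. Wu, M. Yuan, Y. Li and W. Ding, "On the capacity region of broadcast packet erasure relay networks with feedback," arXiv:1312.1727, 2013.

[7] J. Cannons, R. Dougherty, C. Freiling and K. Zeger, "Network routing capacity," *IEEE Trans. Inf. Theory*, vol. 52, no. 3, 2006.

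[8] Y. E. Sagduyu, L. Georgiadis, L. Tassiulas and A. Ephremides, "Capacity and stable throughput regions for the broadcast erasure channel with feedback: An unusual union," *IEEE Trans. Inf. Theory*, vol. 59, no. 5, 2013.

[9] H. Yao, T. Ho and M. Effros, "On the equivalence of Shannon capacity and stable capacity in networks with memoryless channels," *Proc. IEEE ISIT*, 2011.

[10] M. A. Maddah-Ali and D. Tse, "Completely stale transmitter channel state information is still very useful," *IEEE Trans. Inf. Theory*, vol. 58, no. 7, 2012.

[11] A. Gohari and C. Nair, "Outer bounds for multiuser settings: The auxiliary receiver approach," *IEEE Trans. Inf. Theory*, vol. 68, no. 2, 2022.

[12] A. Montanari, "Estimating random variables from random sparse observations," *Eur. Trans. Telecommun.*, vol. 19, no. 4, 2008.

[13] Z. Zhang and R. W. Yeung, "A non-Shannon-type conditional inequality of information quantities," *IEEE Trans. Inf. Theory*, vol. 43, no. 6, 1997.

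[14] R. M. Loynes, "The stability of a queue with non-independent inter-arrival and service times," *Proc. Cambridge Philos. Soc.*, vol. 58, 1962.
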